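# Learning Morphology – Finite State Students Need Exponential Practice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of homomorphisms in the bounded error model, by a student that commits to a transducer before each round and is right only if the correct word is that transducer's only output. With $n$ input letters and one output letter, $n$ errors suffice. We show that with two output letters $\Omega(2^{n/2}/\sqrt n)$ errors are necessary, even when the only unknown is which letters are deleted. For this deletion problem the bound is tight to within a factor $O(n^{3/2})$, whereas an unrestricted student needs at most $n$ errors.

The lower bound uses no complexity assumption. It holds for hypotheses of any size, including nondeterministic two-way and pushdown transducers, but it uses long examples. For examples of length at most $n^2$ and one-way hypotheses with at most $2^{n^{1/3}}$ states, we show that $n^{\Omega(\sqrt{\log n})}$ errors are necessary.

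## 1 Introduction

One of the simplest things that can happen when morphemes are joined is that a letter disappears, as in the passage from LOVE+ING to *loving*. In Koskenniemi's Two Level Morphology [10] such changes are carried out by a finite state transducer. A learner of morphology is then naturally pictured as holding a tentative transducer and revising it after each correction. We ask how many corrections such a learner needs.

Itai [6] placed the learning of morphology in Littlestone's bounded error model [12], and singled out homomorphisms, the deterministic transducers with one state. For $n$ input letters and one output letter he showed that $n$ errors suffice. For larger output alphabets his student keeps a homomorphism consistent with the examples and makes $O(k^n)$ errors, where $k$ is the length of the longest example. He left the improvement of this case open.

One might hope to do better by choosing the homomorphism more cleverly, or by allowing hypotheses with many states, as the algorithm of Oncina et al. [14] does. We show that neither approach gives a number of errors polynomial in $n$. Our targets have two output letters, and each input letter is either deleted or realized as an output letter known in advance. For these targets:

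1. A student whose hypotheses are finite state transducers of any size makes $\Omega(2^{n/2}/\sqrt n)$ errors in the worst case. The same holds for two-way and pushdown transducers (Theorem 2).
2. With homomorphisms as hypotheses $O(n2^{n/2})$ errors suffice, and with unrestricted hypotheses $n$ errors suffice (Theorem 1).
3. On examples of length at most $n^2$, a student whose hypotheses are one-way transducers with at most $2^{n^{1/3}}$ states makes $n^{\Omega(\sqrt{\log n})}$ errors in the worst case (Theorem 3). In particular, no choice of homomorphisms as hypotheses improves $O(k^n)$ to a polynomial in $n$ and $k$.

Throughout, a nondeterministic hypothesis must produce the correct word and no other. The student's computation time is unlimited.

The closest earlier work is Angluin's [2]. She showed that automata and grammars cannot be identified in polynomial time from equivalence queries alone. We follow her method of approximate fingerprints: refute each hypothesis by an example on which almost all targets agree. For finite acceptors such a bound must restrict the size of the hypotheses, since a majority vote of automata is again an automaton. (See Hellerstein et al. [4] for a tradeoff between size and queries for DNF.) Theorem 2 needs no such restriction, and its targets have a single state. We know of no earlier lower bound of this kind for transducers. If the student may also ask for translations of words of its own choice, the picture changes: Vilar [15] learns all subsequential transducers in polynomial time.

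Our family of targets also has precedents. Homomorphisms that erase the letters outside a chosen set appear in the independent systems of word equations of Karhumäki with Plandowski [7] and with Saarela [8]. A finite system of this kind does not by itself give Theorem 2, because a transducer can memorize finitely many words. A similar family underlies Bridson's binary subgroups [3], where one member is isolated by commutators. We have no inverses, and shift words along a periodic background instead.

Section 2 gives the definitions. Section 3 proves the bounds for homomorphisms, Section 4 carries the exponential bound over to transducers on a fixed alphabet, and Section 5 lists what remains open.

## 2 The Model

### 2.1 Transducers and Deletion Homomorphisms

The input alphabet is $\Sigma$, with $|\Sigma|=n$. The output alphabet is $\Gamma=\{a,b\}$, and $\varepsilon$ is the empty word. Logarithms are to base 2.

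A transducer $M$ may emit a word at every step. The *outputs* of $M$ on $v$ are the words emitted by its accepting runs on $v$. We consider three kinds of transducers, all nondeterministic.

- A *one-way* transducer has finitely many states and reads from left to right. We allow accepting states and moves that read nothing, so the transducers of [6] and [14] are included.
- A *two-way* transducer has finitely many states and moves its head left or right between two end markers. It starts on the left marker and accepts on the right one. It can simulate a one-way transducer.
- A *pushdown* transducer is a one-way transducer with a stack. We use the following standard fact [1, Chapter 3]. There is a context-free language over the disjoint union of the input and output alphabets whose words, projected on the two alphabets, give exactly the input-output pairs of the transducer.

Let $\varphi:\Delta^*\to\Sigma^*$ be a homomorphism that erases no letter. There is a transducer $M\circ\varphi$, of the same kind as $M$, whose outputs on $v$ are those of $M$ on $\varphi(v)$. It keeps the position inside the image of the current letter in its finite control.

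Give $\lceil n/2\rceil$ letters of $\Sigma$ the *default* $a$, and the other $\lfloor n/2\rfloor$ the default $b$. The class $\mathcal D_n$ of *deletion homomorphisms* consists of the $2^n$ homomorphisms that map each letter either to its default or to $\varepsilon$. They obey Koskenniemi's restriction of at most one output letter per step. A lower bound for $\mathcal D_n$ is also a lower bound for the class of all homomorphisms from $\Sigma^*$ to $\Gamma^*$.

### 2.2 Students and Their Hypotheses

The teacher has a target $h$ from a class known to the student. In each round the teacher presents a word $v$, the student predicts $h(v)$, and $h(v)$ is revealed. We count the errors in the worst case over targets and training sequences. Students are deterministic, except in one remark in Section 3.4.

An *unrestricted* student may predict in any way. A *one-way student* fixes, before each round, a one-way transducer as its hypothesis. It errs unless $h(v)$ is the one and only output of the hypothesis on $v$. (If the student could choose among the outputs, it could use a transducer that outputs every word, and there would be no restriction.) *Two-way* and *pushdown students* are defined likewise. A hypothesis may have any size and need not be consistent with the earlier examples.

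In the lower bounds the teacher answers without fixing a target, and we show that some target agrees with all the answers. Since the student is deterministic, the same play occurs when this target is fixed in advance.

## 3 Learning Homomorphisms

### 3.1 Two Upper Bounds

For one output letter, a student that holds any consistent homomorphism makes at most $n$ errors. Indeed, each error supplies a new independent linear equation on the lengths of the images [6]. The second part of the next theorem extends this argument.

**Theorem 1:** *An unrestricted student can learn $\mathcal D_n$ within $n$ errors. A student that always holds a member of $\mathcal D_n$ consistent with the examples makes at most $(\lceil n/2\rceil+1)\,2^{\lfloor n/2\rfloor}$ errors.*

**Proof:** The first student uses the halving algorithm [12]: it predicts a most frequent value among the consistent members of $\mathcal D_n$. After an error, at most half of them remain consistent.

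For the second part let $p=\lceil n/2\rceil$. Describe a member of $\mathcal D_n$ by a pair $(Y,x)$. Here $Y$ is the set of letters mapped to $b$, and $x\in\{0,1\}^p$ lists the image lengths of the letters with default $a$.

Fix $Y$ and an example $(v,w)$. If the number of occurrences of letters of $Y$ in $v$ differs from the number of $b$'s in $w$, record the equation $0=1$. Otherwise these occurrences cut $v$ into factors, and the $b$'s cut $w$ into equally many, possibly empty, runs of $a$'s. Record the linear equations in $x$ which say that each factor yields the corresponding run.

Let $E_Y\subseteq\mathbb Q^p$ be the affine space defined by all equations recorded for $Y$ so far. Then $(Y,x)$ is consistent if and only if $x\in E_Y$. An error of the hypothesis $(Y,x)$ removes $x$ from $E_Y$, and so lowers its dimension. Counting the empty space as having dimension $-1$, this happens at most $p+1$ times for each of the $2^{\lfloor n/2\rfloor}$ sets $Y$. □

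### 3.2 Words with Only Two Images

An example usually reveals a great deal about the target. We now construct examples that reveal one bit, of the teacher's choice.

Let $1\le d\le m\le\lfloor n/2\rfloor-1$. Choose letters $A_0,\dots,A_m$ with default $a$ and $B_0,\dots,B_m$ with default $b$. For a set $S\subseteq\{1,\dots,m\}$ of size $d$, let $h_S\in\mathcal D_n$ keep $A_i$ and $B_i$ for $i\in S\cup\{0\}$ and delete all other letters.

Fix a nonempty family $\mathcal S$ of such sets. A *switch* is a set $X\subseteq\{1,\dots,m\}$ such that $X(S):=|X\cap S|$ is 0 or 1 for every $S\in\mathcal S$.

For $z\in\Gamma^*$, let $z^{(i)}$ be $z$ with $a$ replaced by $A_i$ and $b$ by $B_i$. For a switch $X$ define
$$P_X(z)=(z^{(0)})^{d-1}\prod_{i\in X}z^{(i)},\qquad N_X(z)=\prod_{i\in\{1,\dots,m\}\setminus X}z^{(i)},$$
with the products taken in increasing order. Since $|S|=d$,
$$h_S(P_X(z))=z^{\,d-1+X(S)},\qquad h_S(N_X(z))=z^{\,d-X(S)}.\tag{1}$$

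**Example 1:** *Let $m=2$, $d=1$ and $X=\{1\}$. Then $P_X(a)B_0N_X(a)=A_1B_0A_2$. Its image is $ab$ for $S=\{1\}$ and $ba$ for $S=\{2\}$. Thus the switch moves the $b$ by one place.* □

Given switches $X_1,\dots,X_t$, define the *index* of $S$ and a constant $c_t$ by
$$\iota_t(S)=\sum_{l=1}^t2^{l-1}X_l(S),\qquad c_t=d(2^t-1),$$
and put
$$\lambda_t(z)=\prod_{l=1}^tN_{X_l}(z)^{2^{l-1}},\qquad \rho_t(z)=\prod_{l=1}^tP_{X_l}(z)^{2^{l-1}}.$$
These two words move the block numbered $\iota_t(S)$ to a place that does not depend on $S$.

**Lemma 1:** *Let $S\in\mathcal S$ and $\iota=\iota_t(S)$. Let $v_0,\dots,v_{2^t-1}\in\Sigma^*$ satisfy $h_S(v_j)=z^K$ for all $j\ne\iota$. Then*
$$h_S\big(\lambda_t(z)^K\,v_0\cdots v_{2^t-1}\,\rho_t(z)^K\big)=z^{Kc_t}\,h_S(v_\iota)\,z^{Kc_t}.$$

**Proof:** By (1), $h_S(\lambda_t(z))=z^{c_t-\iota}$ and $h_S(\rho_t(z))=z^{c_t-(2^t-1-\iota)}$. There are $\iota$ blocks before $v_\iota$ and $2^t-1-\iota$ blocks after it, and each yields $z^K$. □

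Define $z_0=a$, $y_0=b$, and
$$z_{t+1}=z_t^{\,2dc_t+d-1}\;y_t\;z_t^{\,2dc_t+d},\qquad y_{t+1}=z_t^{\,2dc_t+d}\;y_t\;z_t^{\,2dc_t+d-1}.$$
By induction, $z_t$ and $y_t$ are distinct words of the same length $L_t$. They depend only on $d$ and $t$. Since $L_{t+1}=2d(2c_t+1)L_t\le d^2\,2^{t+2}L_t$, we have
$$L_t\le d^{2t}\,2^{t(t+3)/2}.\tag{2}$$

**Lemma 2:** *For all switches $X_1,\dots,X_t$ and every $F\subseteq\{0,\dots,2^t-1\}$ there is a word $\mu_t(F)\in\Sigma^*$ with the following properties.*

*(a) For every $S\in\mathcal S$, the image $h_S(\mu_t(F))$ is $y_t$ if $\iota_t(S)\in F$, and $z_t$ otherwise.*

*(b) The word has length at most $mL_t$. It is a concatenation of at most $2L_t$ pieces, each of the form $A_0$, $B_0$, $P_{X_l}(z_i)$ or $N_{X_l}(z_i)$. The sequence of these forms, with their indices $l$ and $i$, depends only on $d$, $t$ and $F$.*

**Proof:** Take $\mu_0(\emptyset)=A_0$ and $\mu_0(\{0\})=B_0$.

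For the step from $t$ to $t+1$, let $F\subseteq\{0,\dots,2^{t+1}-1\}$, and write $z=z_t$ and $X=X_{t+1}$. For $0\le j<2^t$ and $\beta\in\{0,1\}$, let $e_j(\beta)$ be 1 if $j+2^t\beta\in F$ and 0 otherwise. There are four possible functions $e_j$. Put
$$v_j=\begin{cases}(z^{(0)})^{d-1}\;\mu_t(\{j\})\;(z^{(0)})^{d}&\text{if }e_j(\beta)\equiv0,\\ (z^{(0)})^{d}\;\mu_t(\{j\})\;(z^{(0)})^{d-1}&\text{if }e_j(\beta)\equiv1,\\ P_X(z)\;\mu_t(\{j\})\;N_X(z)&\text{if }e_j(\beta)\equiv\beta,\\ N_X(z)\;\mu_t(\{j\})\;P_X(z)&\text{if }e_j(\beta)\equiv1-\beta,\end{cases}$$
and
$$\mu_{t+1}(F)=\lambda_t(z)^{2d}\,v_0\cdots v_{2^t-1}\,\rho_t(z)^{2d}.$$

In all four cases, (1) gives
$$h_S(v_j)=z^{d-1+e}\,h_S(\mu_t(\{j\}))\,z^{d-e},\qquad e=e_j(X(S)).$$
For $j\ne\iota_t(S)$ this is $z^{2d}$. So Lemma 1, with $K=2d$, gives
$$h_S(\mu_{t+1}(F))=z^{2dc_t+d-1+e}\;y_t\;z^{2dc_t+d-e},\qquad e=e_{\iota_t(S)}(X(S)).$$
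Here $e=1$ exactly when $\iota_{t+1}(S)\in F$. This proves (a).

The construction shows that the word consists of pieces of the stated forms, in an order that does not depend on the sets $X_l$. It also shows that, for each $l$ and $i$, the forms $P_{X_l}(z_i)$ and $N_{X_l}(z_i)$ occur equally often. Pair them up. A pair yields $(2d-1)L_i$ output letters, and its length is $(d-1+m)L_i\le m(2d-1)L_i$. A piece $A_0$ or $B_0$ yields one letter. The whole image has $L_t$ letters, and both bounds in (b) follow. □

### 3.3 An Exponential Lower Bound

The teacher will write an input with many fields, such that each candidate target copies a different field to the output. To agree with the majority, a hypothesis must ignore a change in any one field. The next lemma shows that a transducer cannot do so. Its proof uses crossing sequences [5] and an exchange of parts of parse trees in the spirit of [13].

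**Lemma 3:** *Let $M$ be a two-way transducer and $\gamma=1$, or a pushdown transducer and $\gamma=2$. Let $f$ and $C$ be positive integers, and let $K$ be sufficiently large in terms of $M$, $f$ and $C$.*

*For each $u\in\{0,1\}^K$, let $v_u$ be an input made of $f$ consecutive fields of $K$ letters each, on which $M$ has exactly one output $w_u$. Suppose that the words $w_u$ are distinct and have length $CK$.*

*Then there are $u,u'$ and an input $v$ such that:*

1. *$v$ is obtained from $v_u$ by replacing some letters, all lying in at most $\gamma$ fields, by the letters of $v_{u'}$ in the same positions;*
2. *$M$ has an output on $v$ that differs from $w_u$.*

**Proof:** In both cases we give each $u$ a *signature*, from a set whose size is polynomial in $K$. For large $K$, two words $u\ne u'$ then have the same signature.

*Two-way transducers.* Let $M$ have $s$ states, and regard the end markers as belonging to the first and last fields. Take a shortest accepting run on $v_u$. Its output is $w_u$. It never visits a position twice in the same state, so it crosses each border between fields at most $2s$ times.

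The signature lists the crossings in chronological order. For each it records the border, the direction, the state entered, and the number of letters emitted up to and including that step. There are at most $2s(f-1)$ entries, each with $O(K)$ possible values.

The crossings divide the run into segments, each of which reads within a single field. If $u\neq u'$ have the same signature, corresponding segments emit the same interval of output positions. Choose a position where $w_u$ and $w_{u'}$ differ, and let $j$ be the field of the segment that emits it.

Obtain $v$ from $v_u$ by taking field $j$ from $v_{u'}$. Use the segments of $u'$ in field $j$ and those of $u$ elsewhere. They fit together into an accepting run on $v$, whose output agrees with $w_{u'}$ at the chosen position.

*Pushdown transducers.* Take a grammar in Chomsky normal form for the nonempty words of the language of Section 2.1. For each $u$, choose a parse tree of a word with projections $v_u$ and $w_u$. View it as a binary tree of nonterminals in which each leaf generates one letter. Mark the $f$ leaves that generate the first letters of the fields. Call a node a *fork* if the subtrees of both its children contain marked leaves. There are $f-1$ forks.

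A *top node* is the root or a child of a fork. From each top node, descend towards the marked leaves to the first node that is a fork or a marked leaf. This is the corresponding *bottom node*, and it may be the top node itself. The subtree of the top node, with the subtree of the bottom node removed, is a *segment*.

There are $2f-1$ segments, and every unmarked leaf lies in exactly one of them. The leaves of a segment form two possibly empty intervals, one on each side of the bottom node. Neither interval contains a marked leaf. Hence the input letters of a segment lie in at most two fields.

The signature lists the segments in preorder. For each top and bottom node it records the nonterminal and four numbers: how many input letters and how many output letters are generated to the left of its subtree, and how many of each are generated inside it. These are $O(f)$ numbers, each of size $O(K)$.

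If $u\ne u'$ have the same signature, corresponding segments have the same top and bottom nonterminals. They also generate the same input positions and the same output positions, on each side of the bottom node. Output letters are unmarked, so some segment generates a position where $w_u$ and $w_{u'}$ differ. Replace this segment in the tree of $u$ by its counterpart from the tree of $u'$. The result is a parse tree, and its two projections are the required input and output. □

**Theorem 2:** *Let $n\ge6$, $m=\lfloor n/2\rfloor-1$ and $J=\binom m{\lfloor m/2\rfloor}$. In learning $\mathcal D_n$, every one-way or two-way student can be forced to make $J-1$ errors, and every pushdown student to make $\lfloor (J-1)/2\rfloor$ errors. Both numbers are $\Omega(2^{n/2}/\sqrt n)$.*

**Proof:** Let $d=\lfloor m/2\rfloor$, let $\mathcal S$ consist of all $J$ sets of size $d$, and take the switches $X_l=\{l\}$ for $l=1,\dots,m$. Distinct sets $S$ have distinct indices $\iota(S)=\iota_m(S)$. Write $z=z_m$, $y=y_m$ and $c=c_m$.

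Let $\Delta=\{\triangleright,\triangleleft\}\cup\{0_j,1_j:0\le j<2^m\}$, and define $\varphi:\Delta^*\to\Sigma^*$ by
$$\varphi(\triangleright)=\lambda_m(z),\quad\varphi(\triangleleft)=\rho_m(z),\quad\varphi(0_j)=z^{(0)},\quad\varphi(1_j)=\mu_m(\{j\}).$$
Since $m\ge2$, no letter is erased.

For $u_0,\dots,u_{2^m-1}\in\{0,1\}^K$, let $\langle u_0,\dots,u_{2^m-1}\rangle\in\Delta^*$ be the following word of $2^m+2$ fields. The first field is $\triangleright^K$ and the last is $\triangleleft^K$. Between them come the words $u_j$ in order, with the subscript $j$ attached to the letters of $u_j$.

For $u\in\{0,1\}^K$ let $w_u=z^{Kc}\,\hat u\,z^{Kc}$, where $\hat u$ is $u$ with 0 replaced by $z$ and 1 by $y$. The words $w_u$ are distinct and have length $(2c+1)L_mK$.

By Lemma 2, $h_S\circ\varphi$ maps the field containing $u_j$ to $\hat u_j$ if $j=\iota(S)$, and to $z^K$ otherwise. Therefore, by Lemma 1,
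$$h_S\big(\varphi\langle u_0,\dots,u_{2^m-1}\rangle\big)=w_{u_{\iota(S)}}.\tag{3}$$

Consider a round with hypothesis $M$. Choose $K$ large enough for Lemma 3, applied to $M\circ\varphi$ with $f=2^m+2$ and $C=(2c+1)L_m$. This is possible because $\varphi$ does not depend on $K$. Let $v_u=\langle u,\dots,u\rangle$.

Suppose first that, for some $u$, the set of outputs of $M$ on $\varphi(v_u)$ is not $\{w_u\}$. The teacher presents $\varphi(v_u)$ and answers $w_u$. The student errs, and by (3) every $h_S$ agrees with the answer.

Otherwise Lemma 3 applies. It gives $u$ and $v=\langle u_0,\dots,u_{2^m-1}\rangle$ such that $u_j=u$ for all but at most $\gamma$ indices $j$, and $M$ has an output on $\varphi(v)$ other than $w_u$. The teacher presents $\varphi(v)$ and answers $w_u$. The student errs, and by (3) at most $\gamma$ of the $h_S$ disagree with the answer.

After $\lfloor(J-1)/\gamma\rfloor$ such rounds, some $h_S$ still agrees with all the answers. □

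### 3.4 Discussion

By Theorems 1 and 2, the optimal number of errors for $\mathcal D_n$ is $2^{n/2}$, up to polynomial factors, for each of the three kinds of student. Extra states, nondeterminism, a two-way head or a stack gain at most a factor $O(n^{3/2})$ over a student that holds an arbitrary consistent member of $\mathcal D_n$. What these devices cannot do is take the vote required by the halving algorithm.

Randomization does not help against a teacher who sees the hypothesis. The teacher's strategy does not refer to a target, so a uniformly random $h_S$ agrees with its first $e$ answers with probability at least $1-\gamma e/J$.

The examples of Theorem 2 are long, and their length depends on the hypothesis. This cannot be avoided. If a bound on the length were known, the student could tabulate the vote on all words up to that length in one huge transducer, and would make at most $n$ errors. A lower bound for short examples must therefore limit the size of the hypotheses.

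### 3.5 Short Examples

We combine Lemma 2 with the rectangle argument of communication complexity [11]. We also need Kleitman's theorem [9]: *if $R$ is a nonnegative integer with $2R<g$, and any two members of $U\subseteq\{0,1\}^g$ differ in at most $2R$ positions, then $|U|\le\sum_{i=0}^R\binom gi$.*

For large $g$, take $R=\lfloor g/2-g^{3/4}\rfloor$. By Hoeffding's inequality the sum is at most $2^g\exp(-2\sqrt g)$. Hence:

(∗) Every subset of $\{0,1\}^g$ with more than $2^g\exp(-2\sqrt g)$ members contains two words that agree in at most $3g^{3/4}$ positions.

**Theorem 3:** *Let $n$ be sufficiently large. In learning $\mathcal D_n$, every one-way student whose hypotheses have at most $2^{n^{1/3}}$ states can be forced to make $n^{\Omega(\sqrt{\log n})}$ errors, on examples whose inputs and outputs have length at most $n^2$.*

**Proof:** Let
$$d=\lfloor\tfrac14\sqrt{\log n}\rfloor,\qquad g=\lfloor(\lfloor n/2\rfloor-1)/d\rfloor=n^{1-o(1)},\qquad m=dg.$$
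Identify $\{1,\dots,m\}$ with $\{1,\dots,d\}\times\{1,\dots,g\}$. Let $\mathcal S$ consist of the $g^d$ sets $S=\{(1,r_1),\dots,(d,r_d)\}$. Write $z=z_{2d}$, $y=y_{2d}$ and $L=L_{2d}$. By (2),
$$L\le d^{4d}\,2^{2d^2+3d}\le n^{1/8+o(1)}.$$

Given $u,u'\in\{0,1\}^g$, define $2d$ switches by
$$X_i=\{(i,p):u_p=1\},\qquad X_{d+i}=\{(i,p):u'_p=1\}\qquad(i=1,\dots,d).$$
Let $W(u,u')$ be the word $\mu_{2d}(F)$ for these switches and for $F=\{j+2^dj:0\le j<2^d\}$. Its length is at most $mL\le n^2$. By Lemma 2(a),
$$h_S(W(u,u'))=\begin{cases}y&\text{if }u_{r_i}=u'_{r_i}\text{ for all }i,\\ z&\text{otherwise.}\end{cases}\tag{4}$$
By Lemma 2(b), $W(u,u')$ is built from at most $2L$ pieces in a fixed pattern, and no piece depends on both $u$ and $u'$.

Consider a round with hypothesis $M$. Suppose first that, for some $u$, the set of outputs of $M$ on $W(u,u)$ is not $\{y\}$. The teacher presents this word and answers $y$. The student errs, and every $h_S$ agrees with the answer.

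Otherwise, choose for each $u$ an accepting run on $W(u,u)$ with output $y$. Divide it into consecutive segments, one for each piece. The signature of $u$ records the state and the number of letters emitted at each division point, including the two ends. The number of signatures is at most
$$\big(2^{n^{1/3}}(L+1)\big)^{2L+1}\le2^{\,n^{11/24+o(1)}}<\exp(2\sqrt g).$$
By (∗), there are $u$ and $u'$ with the same signature that agree in at most $3g^{3/4}$ positions.

Form a run on $W(u,u')$ as follows. For the pieces that depend on the second argument, use the segments of the run on $W(u',u')$. For all other pieces, use the segments of the run on $W(u,u)$. The states match at the division points, and corresponding segments emit the same factor of $y$. So $y$ is an output of $M$ on $W(u,u')$.

The teacher presents $W(u,u')$ and answers $z$, and the student errs. By (4), the fraction of the $h_S$ that disagree with the answer is at most $(3g^{-1/4})^d$.

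Thus some $h_S$ agrees with all the answers during the first $\lceil(g^{1/4}/3)^d\rceil-1$ rounds. This number is $n^{(1/16-o(1))\sqrt{\log n}}$. □

The limit on the states is met by every student whose hypotheses are homomorphisms. It is also met, throughout this play, by every student that writes out its one-way transducer in time polynomial in $n$ and the length of the training sequence. No student of either kind has an error bound polynomial in $n$ and $k$.

## 4 Learning Transducers

Deterministic acceptors with $q$ states over two letters can be learned within $O(q\log q)$ errors using finite automata as hypotheses, since a product automaton takes the vote of the halving algorithm. The corresponding statement for transducers is false.

Let $\mathcal T_q$ be the class of total functions from $\{0,1\}^*$ to $\Gamma^*$ computed by deterministic $q$-state transducers that read one letter and emit at most one letter per step.

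**Theorem 4:** *An unrestricted student can learn $\mathcal T_q$ within $2q\log(3q)$ errors. Every one-way, two-way or pushdown student can be forced to make $\Omega(2^{q/2}/\sqrt q)$ errors.*

**Proof:** There are at most $(3q)^{2q}$ such functions, so the halving algorithm gives the first bound.

For the second, let $n=q+1$ and $\Sigma=\{\sigma_1,\dots,\sigma_n\}$. Define the prefix code $\psi(\sigma_i)=1^{i-1}0$ for $i\le q$, and $\psi(\sigma_n)=1^q$.

For $h\in\mathcal D_n$, let $T_h\in\mathcal T_q$ count the 1's of the current codeword. On completing $\psi(\sigma_i)$ it emits $h(\sigma_i)$ and returns to its initial state. Then $T_h(\psi(v))=h(v)$.

A student for $\mathcal T_q$ now yields a student of the same kind for $\mathcal D_n$: replace its hypothesis $M$ by $M\circ\psi$, and pass it each example $(v,w)$ as $(\psi(v),w)$. The two students err in the same rounds, and Theorem 2 applies. □

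## 5 Conclusions

For a student who must keep its knowledge in the form of a transducer, a second output letter raises the cost of learning a homomorphism from $n$ errors to exponentially many. For deletion homomorphisms we have determined this cost up to a polynomial factor.

Our lower bounds do not apply to unrestricted students. In particular, they do not decide whether arbitrary homomorphisms can be learned within a number of errors that depends on $n$ alone.

Two quantitative questions also remain. If the defaults are unknown, so that each letter may become $a$, $b$ or $\varepsilon$, the base of the exponential lies between $\sqrt2$ and 3, and we do not know its value. For examples and one-way hypotheses of polynomial size, we do not know whether the bound of Theorem 3 can be made exponential.

## References

[1] Aho, A. V. and J. D. Ullman, *The Theory of Parsing, Translation, and Compiling*, Vol. 1, Prentice-Hall, (1972).

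[2] Angluin, D., "Negative results for equivalence queries". Machine Learning, 5, 121-150, (1990).

[3] Bridson, M. R., "Binary subgroups of direct products". arXiv:2202.02123, (2022).

[4] Hellerstein, L., D. Kletenik, L. Sellie and R. Servedio, "Tight bounds on proper equivalence query learning of DNF". arXiv:1111.1124, (2011).

[5] Hennie, F. C., "One-tape, off-line Turing machine computations". Information and Control, 8, 553-578, (1965).

[6] Itai, A., "Learning morphology – practice makes good". Proc. ICGI, (1994).

[7] Karhumäki, J. and W. Plandowski, "On the size of independent systems of equations in semigroups". Theoret. Comput. Sci., 168, 105-119, (1996).

[8] Karhumäki, J. and A. Saarela, "On maximal chains of systems of word equations". (2011); arXiv:1506.02913.

[9] Kleitman, D. J., "On a combinatorial conjecture of Erdős". J. Combinatorial Theory, 1, 209-214, (1966).

[10] Koskenniemi, K., "Two-level morphology: A general computational model for word-form recognition and production". Publication No. 11, Dept. of General Linguistics, University of Helsinki, (1983).

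[11] Kushilevitz, E. and N. Nisan, *Communication Complexity*, Cambridge University Press, (1997).

[12] Littlestone, N., "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm". Machine Learning, 2, 285-318, (1988).

[13] Ogden, W., R. J. Ross and K. Winklmann, "An 'interchange lemma' for context-free languages". SIAM J. Comput., 14, 410-415, (1985).

[14] Oncina, J., P. García and E. Vidal, "Learning subsequential transducers for pattern recognition interpretation tasks". IEEE Trans. Pattern Anal. and Machine Intell., 15, 448-458, (1993).

[15] Vilar, J. M., "Query learning of subsequential transducers". Proc. ICGI, (1996).
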